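# Condorcet Cycles and Peer Selection in Normed Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a planar metric election, voters rank finitely many candidates by distance. Under the $\ell_2$ norm, there is always a candidate against whom no rival wins more than $2/3$ of the votes. Under the $\ell_1$ and $\ell_\infty$ norms, the same holds with $3/4$. We ask whether a guarantee of this kind holds under every norm on the plane. The answer depends on who is allowed to run.

For general elections it does not. The worst-case fraction under the $\ell_p$ norm tends to $1$ as $p\to\infty$, and it equals $1$ for a typical norm in the sense of Baire category. For peer selection, where the candidates are the voters, we prove that the fraction is at most $15/16$ under every norm on the plane. Thus, with a single winner, peer selection is strictly easier than general elections for typical norms and for all sufficiently large finite $p$. This answers a question of de Azevedo and Hennebelle. Finally, we show that the worst-case fraction in general elections is at least $3/4$ in every non-Euclidean normed plane.

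## 1 Introduction

Chairs, speakers, and presidents hold offices that cannot be shared. The holder of such an office is usually protected by a quota: a rival may take over only with the support of a supermajority. With unrestricted preferences, no fixed quota below one guarantees a stable choice. If $n$ voters hold the $n$ cyclic shifts of one ranking, then every candidate loses to some rival by $n-1$ votes to one.

Spatial models are the standard way around this obstacle. Voters and candidates are points of a policy space, and a small number of issues is expected to limit the strength of a cycle. In the plane, this expectation has been confirmed for three norms. De Azevedo and Hennebelle [1] showed that the smallest safe quota is $2/3$ under the $\ell_2$ norm and $3/4$ under the $\ell_1$ and $\ell_\infty$ norms. They obtained the same values for *peer selection*, in which the voters choose one of themselves.

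These bounds have unrelated proofs. The Euclidean bound comes from rounding a centerpoint to the nearest candidate, and this rounding fails under every other $\ell_p$ norm [1]. The bound of $3/4$ for general elections uses the fact that the unit ball has only four sides. This raises the question we study: *does the plane itself limit Condorcet's paradox, whatever the norm?*

On the technical side, the difficulty is that the bisector of two candidates may bend. A central point can then prefer one candidate while almost every voter prefers the other. We show that this bending can produce almost unanimous cycles, and that allowing the voters to run always leaves a candidate who is safe.

### 1.1 Our Results

For a normed plane $X$, let $\mathsf{RR}_X$ be the worst-case fraction of voters that a challenger captures against the best single candidate. Let $\mathsf{PP}_X$ be the same quantity for peer selection. These are the factors $\mathsf{RR}(1)$ and $\mathsf{PP}(1)$ of [1]. Table 1 collects the bounds.

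**No norm-independent quota exists for general elections.** We prove that $\mathsf{RR}_{\ell_p}\ge 1-O(\log\log p/\log p)$ as $p\to\infty$, although $\mathsf{RR}_{\ell_\infty}=3/4$; see Theorem 3.1. A typical normed plane contains the cyclic profile of every length, and so has $\mathsf{RR}_X=1$; see Theorem 3.2. Such norms exist arbitrarily close to the Euclidean norm.

**A quota of $15/16$ suffices for peer selection in every normed plane.** More generally, if a fraction $\theta$ of the voters are candidates, then some candidate retains at least a $\theta/16$ fraction of the voters against every other candidate; see Theorem 4.1. For typical norms, the linear dependence on $\theta$ is optimal.

**Peer selection can be strictly easier.** The two results give $\mathsf{PP}_X<\mathsf{RR}_X$ for typical norms and for $\ell_p$ with $10^{26}\le p<\infty$; see Corollary 4.3. The concluding section of [1] asks whether peer selection is easier than general elections, and whether these two factors agree under the $\ell_p$ norms. We do not decide the latter question for smaller $p$.

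**The Euclidean plane is the unique best for general elections.** A normed plane contains the cyclic profile of length four if and only if it is not Euclidean; see Theorem 5.1. Hence $\mathsf{RR}_X$ takes no value strictly between $2/3$ and $3/4$. Among the $\ell_p$ norms, the same jump occurs for peer selection; see Proposition 5.2.

| Norm on the plane | $\mathsf{PP}_X$ | $\mathsf{RR}_X$ |
|---|---|---|
| $\ell_2$ | $2/3$ [1] | $2/3$ [1] |
| $\ell_1$, $\ell_\infty$ | $3/4$ [1] | $3/4$ [1] |
| any other $\ell_p$ | between $3/4$ and $15/16$ | at least $3/4$; tends to $1$ as $p\to\infty$ |
| any non-Euclidean norm | at most $15/16$ | at least $3/4$ |
| a typical norm | at most $15/16$ | $1$ |

*Table 1: One-candidate factors. The last three rows are proved here.*

Section 2 fixes notation. Section 3 constructs the long cycles, Section 4 proves the bound for peer selection, and Section 5 characterizes the Euclidean plane.

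### 1.2 Related work

The candidate whose worst defeat is smallest was studied by Simpson [14] and Kramer [9]. Greenberg [8] showed that the quota $d/(d+1)$ suffices for continuous convex preferences when the alternatives form a compact convex set of dimension $d$. For freely placed candidates in normed spaces, see Durier [5]. In that setting the quota $2/3$ suffices in every normed plane [1, Prop. 5.2]. Our lower bounds show that these guarantees can disappear entirely when the set of candidates is finite.

Closest to this work are the exact factors for $\ell_1$, $\ell_2$, and $\ell_\infty$ in [1, Props. 5.8 and 5.9]. For the other $\ell_p$ norms, Lassota, Vetta, and von Stengel [10] constructed a cycle of length three, which gives $\mathsf{RR}_{\ell_p}\ge2/3$. We know of no better earlier lower bound for these norms, and of no earlier norm-independent upper bound below one for peer selection. Peer selection has also been studied through metric distortion [3, 7].

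Bogomolnaia and Laslier [2] studied the Euclidean dimension needed to represent a profile. Zeitlin and Coupette [15] extended their embeddings to all $\ell_p$ norms and showed that every two-voter profile embeds in every normed plane. Escoffier, Spanjaard, and Tydrichová [6] proved that at most four candidates can be ranked last in the $\ell_1$ or $\ell_\infty$ plane. This excludes cyclic profiles of length five under those two norms.

We use classical facts about bisectors, surveyed in [11, 12]. One of them is that straight bisectors characterize Euclidean norms; see Day [4]. We include proofs of the versions we need.

## 2 Preliminaries

**Elections.** Fix a normed plane $X=(\mathbb R^2,\|\cdot\|)$. An *election* is a pair of nonempty finite sets $V,C\subseteq X$ of voters and candidates. A point $v$ *prefers* $b$ to $c$ if $\|v-b\|<\|v-c\|$. Otherwise, $c$ *retains* $v$ against $b$. Define
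$$
\operatorname{val}(V,C)=\min_{c\in C}\,\max_{b\in C}\frac{|\{v\in V: v\text{ prefers }b\text{ to }c\}|}{|V|},
$$
$$
\mathsf{RR}_X=\sup_{V,C}\operatorname{val}(V,C),\qquad \mathsf{PP}_X=\sup_V\operatorname{val}(V,V).
$$
Strict preferences survive small perturbations of the points and of the norm. In particular, the suprema are unchanged if we require general position, as in [1].

**Cyclic profiles.** The profile $Z_n$ has voters $v_j$ and candidates $c_j$ indexed modulo $n$, and $v_j$ has the ranking
$$c_j\succ c_{j+1}\succ\dots\succ c_{j-1}.$$
We say that $X$ *contains* $Z_n$ if some election in $X$ induces these rankings. Every voter except $v_i$ prefers $c_{i-1}$ to $c_i$, so in this case $\mathsf{RR}_X\ge1-1/n$.

**Norms.** A norm is *Euclidean* if it comes from an inner product. We give the set of norms on $\mathbb R^2$ the topology of uniform convergence on bounded sets. It is an open subset of the complete metric space of seminorms, and hence a Baire space. A property holds for a *typical* norm if it holds on a countable intersection of open dense sets. Such an intersection is dense.

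**Bisectors.** A nonzero vector $e$ is *regular* if the unit circle contains no segment parallel to $e$. All but countably many directions are regular, and all directions are regular if the norm is strictly convex. We write $\operatorname{cone}(z,w)=\{sz+tw:s,t\ge0\}$. The following two standard lemmas are proved in Appendix A.

**Lemma 2.1.** *Let $e$ be regular. There is a vector $u\ne0$ with $\|u+te\|\ge\|u\|$ for all $t$, and every such $u$ has the following properties.*

1. *For every $s$, the function $t\mapsto\|su+te\|$ is strictly decreasing for $t\le0$ and strictly increasing for $t\ge0$.*
2. *There is an odd function $\beta:\mathbb R\to(-1,1)$ such that $su+te$ prefers $e$ to $-e$ if $t>\beta(s)$, prefers $-e$ to $e$ if $t<\beta(s)$, and is equidistant from them if $t=\beta(s)$.*

**Lemma 2.2.** *If $\|r-c\|=\|r-b\|$, then $c$ retains every point of $r+\operatorname{cone}(c-r,\,r-b)$ against $b$.*

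## 3 Long Cycles in General Metric Elections

For large $p$, the $\ell_p$ unit circle is very flat near $(1,0)$. We exploit this by placing the voters far to the east of the candidates. Each candidate $c_i$ lies slightly west of $c_{i-1}$, which costs every voter $1/n$ in suitable units. It also lies north of $c_{i-1}$, which gains almost $1$ for the voter $v_i$ and almost nothing for the others.

**Theorem 3.1.** *Let $n\ge3$ and $(n\ln n)^{n-2}\ln n\le p<\infty$. Then the $\ell_p$ plane contains $Z_n$, and the vectors $v_j-c_i$ can all be taken arbitrarily close in direction to $(1,0)$. Consequently, as $p\to\infty$,*
$$\mathsf{RR}_{\ell_p}\ge1-O\!\left(\frac{\log\log p}{\log p}\right).$$

*Proof.* Index the candidates by $i=0,\dots,n-1$ and the voters by $j=1,\dots,n$. Let $L=\ln n$ and $K=nL$, and set
$$h_0=0,\qquad h_i=K^i\ \ (i\ge1),\qquad y_j=\frac{pK^j}{L}.$$
The hypothesis on $p$ says that $h_{n-1}\le y_1$. Thus $0\le h_i\le y_j$ for all $i$ and $j$. Define
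$$g_{ij}=\Big(1-\frac{h_i}{y_j}\Big)^p,\qquad F_j(i)=\frac in+g_{ij}.$$
There are three cases.

- If $i\ge j$, then $0\le g_{ij}<\exp(-ph_i/y_j)\le \exp(-L)=1/n$. Hence $\frac in\le F_j(i)<\frac{i+1}n$.
- If $i=0$, then $F_j(i)=1$.
- If $1\le i<j$, then Bernoulli's inequality gives $1\ge g_{ij}>1-ph_i/y_j\ge1-1/n$. Hence $1+\frac{i-1}n<F_j(i)\le1+\frac in$.

Therefore
$$F_j(j)<\dots<F_j(n-1)<F_j(0)<\dots<F_j(j-1),\tag{1}$$
where the chain starts at $F_n(0)$ when $j=n$.

It remains to realize these costs by distances. For $\sigma>0$, define $x_j>0$ by $p\,x_j^{p-1}\sigma=y_j^p/n$, and let
$$c_i=(-i\sigma,\,h_i),\qquad v_j=(x_j,\,y_j).$$
As $\sigma\to0$, each $x_j$ tends to infinity, so the direction of $v_j-c_i$ tends to $(1,0)$. By the mean value theorem, $(x_j+i\sigma)^p-x_j^p=(1+o(1))\,p\,x_j^{p-1}i\sigma$. Hence
$$\frac{\|v_j-c_i\|_p^p-x_j^p}{y_j^p}=\frac{(x_j+i\sigma)^p-x_j^p}{y_j^p}+g_{ij}\longrightarrow F_j(i).$$
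By (1), the election induces $Z_n$ for all sufficiently small $\sigma$.

Finally, the hypothesis holds whenever $p\ge n^{2n}$, which allows $n=\Omega(\log p/\log\log p)$. ∎

The construction uses only a short arc of the unit circle. We can therefore insert it into any norm by a small perturbation.

**Theorem 3.2.** *A typical normed plane contains $Z_n$ for every $n\ge3$, and hence satisfies $\mathsf{RR}_X=1$.*

*Proof.* For each $n$, the set of norms containing $Z_n$ is open. It suffices to show that it is dense.

Fix a norm, and choose coordinates in which $\|(1,0)\|=1$ and $\|(x,y)\|\ge|x|$ for all $(x,y)$. Take $p$ as in Theorem 3.1. For $\eta>0$, define the norm
$$N_\eta(x,y)=\max\big\{\|(x,y)\|,\ (1+\eta)\|(x,\eta y)\|_p\big\}.$$
As $\eta\to0$, it converges to $\max\{\|(x,y)\|,|x|\}=\|(x,y)\|$.

Now fix $\eta$. The second term of the maximum is strictly larger at $(1,0)$, and hence on an open cone around $(1,0)$. Apply the map $(x,y)\mapsto(x,y/\eta)$ to the election of Theorem 3.1. For small $\sigma$, the images of all the vectors $v_j-c_i$ lie in this cone. Their $N_\eta$-lengths are then $(1+\eta)\|v_j-c_i\|_p$, so the new election induces $Z_n$ under $N_\eta$. ∎

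For comparison, $\mathsf{RR}_{\ell_p}\le1-1/(2p-1)$ when $p$ is an even integer. This follows from the rounding argument of [1] after a standard lifting. For $v=(x,y)$, the quantity $\|v-c\|_p^p-x^p-y^p$ is an affine function $A_c$ of $(x,\dots,x^{p-1},y,\dots,y^{p-1})\in\mathbb R^{2p-2}$. By the centerpoint theorem [13], there is a point $q$ such that every closed half-space containing $q$ contains at least a $1/(2p-1)$ fraction of the lifted voters. A candidate minimizing $A_c(q)$ retains this fraction against every rival.

## 4 A Norm-Independent Bound for Peer Selection

In the elections of Section 3, every candidate is far from every voter. We now show that a guarantee returns as soon as a fixed fraction of the voters may run, whichever other candidates are present.

**Theorem 4.1.** *In every normed plane, every election satisfies*
$$\operatorname{val}(V,C)\le1-\frac{|V\cap C|}{16\,|V|}.$$
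*In particular, $\mathsf{PP}_X\le15/16$.*

The proof starts at a carefully chosen voter $a$ and uses two auxiliary points $l$ and $r$, which we call *anchors*. The points that both anchors prefer to $a$ form a lens. We show that if $a$, or a candidate in the lens, suffers an overwhelming defeat, then both anchors side with the winner. The winner is thus in the lens and closer to the anchors, and this cannot continue indefinitely.

We first construct the anchors. Fix coordinates with basis $e_1,e_2$, pointing east and north, and a positive integer $m$. A set is *heavy* if it contains at least $m$ voters. A point is *deep* if every closed half-plane containing it is heavy. The next lemma uses an unbalanced ham-sandwich cut.

**Lemma 4.2.** *Suppose that there are at least $4m$ voters and that their first coordinates are distinct. There are a deep point $r$ and an exceptional set, consisting of the $2m$ easternmost voters and at most $m-1$ others, with the following property. Every voter $a$ outside the exceptional set lies strictly west of $r$, and both*
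$$r+\operatorname{cone}(a-r,\,-e_2)\qquad\text{and}\qquad r+\operatorname{cone}(r-a,\,e_2)\tag{2}$$
*are heavy.*

*Proof.* Let $E$ be the set of the $2m$ easternmost voters, and let $W=V\setminus E$. Translate so that the line $x=0$ strictly separates $E$ from $W$. For $\sigma\in\mathbb R$, let $f_E(\sigma)$ be the $m$-th smallest value of $y-\sigma x$ over $(x,y)\in E$, counted with multiplicity. Define $f_W$ in the same way.

The function $f_E-f_W$ is continuous and tends to $\mp\infty$ as $\sigma\to\pm\infty$. Hence $f_E(\sigma)=f_W(\sigma)=\kappa$ for some $\sigma$ and $\kappa$. Let $r=(0,\kappa)$.

The lines $x=0$ and $y=\sigma x+\kappa$ divide the plane into four closed sectors, and all four are heavy. Every closed half-plane containing $r$ contains one of these sectors, so $r$ is deep.

At most $m-1$ voters of $W$ lie strictly below the second line. These voters and $E$ form the exceptional set. Any other voter $a$ lies strictly west of $r$ and on or above the second line. The first cone in (2) therefore contains the lower western sector, and the second contains the upper eastern sector. ∎

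*Proof of Theorem 4.1.* Let $m=|V\cap C|$, and assume $m\ge1$. Suppose, for a contradiction, that every candidate has a challenger against whom it retains fewer than $m/16$ voters.

**Normalization.** Adding a small multiple of the $\ell_2$ norm preserves all strict preferences, so we may assume that the norm is strictly convex.

Choose unit vectors $e_1,e_2$ maximizing $|\det(e_1,e_2)|$, that is, an Auerbach basis. In these coordinates, maximality gives $\|(x,y)\|\ge\max\{|x|,|y|\}$. Thus the norm, as a convex function of either coordinate, is smallest when that coordinate vanishes. It follows that
$$\|z+w\|\ge\|z\|\quad\text{whenever $z$ and $w$ lie in the same closed quadrant.}\tag{3}$$

Next, replace each point of $V\cup C$ by $16$ nearby copies with the same roles, so that no two of the new points share a coordinate. In the new election, $16m$ voters are candidates. Moreover, every candidate $c$ has a challenger $b(c)\in C$ against whom it retains fewer than $m$ voters.

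For a candidate $c$, apply Lemma 2.1 to $e=b(c)-c$, and let $H(c)=\{c+su+te:s\in\mathbb R,\ t\le0\}$. This is the half-plane used in the proof of [1, Lem. 5.1]. By Lemma 2.1(1), $c$ retains all of $H(c)$ against $b(c)$. Hence $H(c)$ is not heavy and contains no deep point. By the same lemma, every point outside $H(c)$ prefers $c+te$ to $c$ for small $t>0$. Thus
$$\text{every deep point prefers } c+t\,(b(c)-c)\text{ to }c\text{ for all sufficiently small }t>0.\tag{4}$$

**The starting voter.** Apply Lemma 4.2 in the eight coordinate systems obtained by permuting $e_1,e_2$ and changing their signs. Each of the four groups of $2m$ extreme voters occurs in two of these systems. The union of the exceptional sets therefore has at most $8m+8(m-1)<16m$ elements. Choose $a\in V\cap C$ outside this union, and translate so that $a=0$.

The half-plane $H(a)$ contains a closed quadrant. After changing the signs of the coordinates, we may assume that it contains the southeast quadrant. Let $Q$ be the closed northwest quadrant.

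Let $r$ be the point given by Lemma 4.2 in the present coordinates. Let $l$ be the point given by its mirror image under $(x,y)\mapsto(-y,-x)$. Then $r$ is strictly east of $a$, the point $l$ is strictly south of $a$, and the four cones
$$r\pm\operatorname{cone}(r,\,e_2),\qquad l\pm\operatorname{cone}(l,\,-e_1)\tag{5}$$
are heavy.

Both anchors are deep, so they lie outside $H(a)$, and so does the segment between them. It follows that $r$ is in the open northeast quadrant and $l$ is in the open southwest quadrant. Moreover, the segment $[l,r]$ crosses both the negative $x$-axis and the positive $y$-axis.

**The lens.** Let $\Lambda$ be the set of points that both $l$ and $r$ prefer to $a$. We claim that $\Lambda\subseteq Q$.

If $z$ is in the closed northeast quadrant, then $\|z-l\|\ge\|l\|$ by (3), so $z\notin\Lambda$. The closed southwest quadrant is excluded in the same way using $r$.

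Now let $z\ne0$ be in the southeast quadrant. The ray from $0$ through $-z$ lies in $Q$ and therefore meets $[l,r]$. Hence $0\in\operatorname{conv}\{l,r,z\}$. The function $S(w)=\|w-l\|+\|w-r\|$ is convex, and $S(l)=S(r)\le S(z)$ by the triangle inequality. Thus $S(0)\le S(z)$, so $z\notin\Lambda$. This proves the claim.

**The contradiction.** Among the candidates in $\Lambda\cup\{a\}$, let $c$ be one closest to $r$. Write $b=b(c)$ and $b_t=c+t(b-c)$.

By (4), both anchors prefer $b_t$ to $c$ for small $t>0$. They cannot both prefer $b_1=b$ to $c$, since $b$ would then be a candidate in $\Lambda$ that is closer to $r$. Hence there is a smallest $\tau\in(0,1]$ for which an anchor is equidistant from $c$ and $b_\tau$. For $0<t<\tau$ we have $b_t\in\Lambda$, so $b_\tau\in Q$. Also $c\in Q$.

The reflection $(x,y)\mapsto(-y,-x)$ preserves $Q$ and exchanges the roles of the anchors in (5). We may therefore assume that the equidistant anchor is $r$.

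Since $r$ has positive coordinates, $Q-r\subseteq\operatorname{cone}(-r,e_2)$. We can thus write
$$z:=c-r=-z_1r+z_2e_2,\qquad w:=b_\tau-r=-w_1r+w_2e_2,$$
with nonnegative coefficients. The vectors $z$ and $w$ are distinct, have equal norms, and lie in a cone that contains no line. They are therefore linearly independent, so $\Delta=z_1w_2-z_2w_1\ne0$. The identities
$$w_2z-z_2w=-\Delta r,\qquad w_1z-z_1w=-\Delta e_2$$
show that $\operatorname{cone}(z,-w)$ contains one of the two cones $\pm\operatorname{cone}(r,e_2)$.

By (5) and Lemma 2.2, $c$ retains at least $m$ voters against $b_\tau$. For each such voter $v$, the convex function $t\mapsto\|v-b_t\|$ is at least as large at $\tau$ as at $0$. It is then also at least as large at $1$ as at $0$. Hence $c$ retains at least $m$ voters against $b(c)$, a contradiction. ∎

The candidate promised by Theorem 4.1 can be found without knowing the norm or the positions, because the minimizer in $\operatorname{val}(V,C)$ depends only on the rankings. Combining the theorem with Section 3 separates the two problems.

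**Corollary 4.3.** *On the plane, $\mathsf{PP}_X<\mathsf{RR}_X$ for a typical norm and for every $\ell_p$ norm with $10^{26}\le p<\infty$.*

*Proof.* The first statement follows from Theorems 3.2 and 4.1. For the second, note that $(17\ln17)^{15}\ln17<10^{26}$. Theorems 3.1 and 4.1 then give $\mathsf{RR}_{\ell_p}\ge16/17>15/16\ge\mathsf{PP}_{\ell_p}$. ∎

The dependence on $|V\cap C|$ in Theorem 4.1 is optimal up to the constant $16$.

**Proposition 4.4.** *In a typical normed plane, for every rational $\theta\in(0,1)$ and every $n\ge3$, there is an election with $|V\cap C|=\theta|V|$ and $\operatorname{val}(V,C)\ge(1-\theta)(1-1/n)$.*

*Proof.* Write $\theta=q/q'$ and take an election inducing $Z_n$. Replace each voter by $q'-q$ nearby voters who are not candidates. Add $qn$ points near $c_0$ that are both voters and candidates. Every candidate loses at least $(n-1)(q'-q)$ of the $q'n$ voters to some $c_i$. ∎

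## 5 A Characterization of the Euclidean Plane

Theorem 3.2 shows that most norms have the worst possible factor. We finally determine which norms have the best one. No smoothness or strict convexity is assumed.

**Theorem 5.1.** *A normed plane contains $Z_4$ if and only if it is not Euclidean. Hence $\mathsf{RR}_X=2/3$ if $X$ is Euclidean, and $\mathsf{RR}_X\ge3/4$ otherwise.*

*Proof.* A Euclidean plane has $\mathsf{RR}_X=2/3$ by [1, Prop. 5.8], so it does not contain $Z_4$. Suppose that $X$ is not Euclidean. We build a centrally symmetric election from a bisector that is not straight.

**A bent bisector.** Some regular $e$ has $\beta\not\equiv0$ in Lemma 2.1. Indeed, if $\beta\equiv0$, then by homogeneity the reflection $su+te\mapsto su-te$ is an isometry. If this held for every regular direction, the group of linear isometries would be infinite. This group is compact, so it preserves an inner product. An infinite closed subgroup of $O(2)$ contains all rotations, so the norm would be Euclidean.

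Fix such an $e$, and normalize so that $\|e\|=\|u\|=1$. We claim that there are $s,h\ge2$ with
$$\Delta:=\beta(s)-\tfrac12\big(\beta(s+h)+\beta(s-h)\big)\ne0.$$
Otherwise, for any $t,d\in\mathbb R$ and all sufficiently large $s$,
$$\beta(t)=2\beta(s)-\beta(2s-t),\qquad \beta(t+2d)=2\beta(s+d)-\beta(2s-t).$$
Subtracting shows that $\beta(t+2d)-\beta(t)$ does not depend on $t$. Since $\beta$ is bounded, this difference is zero. Thus $\beta$ is constant and odd, contradicting $\beta\not\equiv0$. Replacing $e$ by $-e$ if necessary, we may assume that $\Delta>0$.

**The first pair of voters.** Let $\tau=\frac12\big(\beta(s+h)-\beta(s-h)\big)$, and set
$$z=su+\beta(s)e,\qquad x=hu+\tau e,\qquad a=-e-z,\qquad b=e-z.$$
Since $z$ is on the bisector of $e$ and $-e$, we have $\|a\|=\|b\|=:\rho$. Lemma 2.1(1) gives
$$\|a+b\|=2\|z\|<2\rho.\tag{6}$$
The two points $z\pm x=(s\pm h)u+\big(\beta(s\pm h)+\Delta\big)e$ both prefer $e$ to $-e$. Equivalently, both $x$ and $-x$ prefer $b$ to $a$. In addition, since $|\beta(s)|<1$ and $|\tau|<1$,
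$$\|x+a\|=\|z-x+e\|\le|s-h|+3<s+h\le\|z+x-e\|=\|x-b\|.$$
Together, these facts give
$$\|x+b\|<\|x+a\|<\|x-b\|<\|x-a\|.\tag{7}$$

**The second pair of voters.** The norm is differentiable at all but countably many points of the circle of radius $\rho$. Since (6) and (7) are strict, we may move $a$ and $b$ slightly along this circle so that the norm has derivatives $\xi_a$ and $\xi_b$ there. These functionals have dual norm one and satisfy $\xi_a(a)=\xi_b(b)=\rho$.

If $\xi_a=\xi_b$, then $\|a+b\|\ge2\rho$, contradicting (6). The two functionals are therefore linearly independent or opposite. In either case there is a vector $w$ with $\xi_a(w)=-\rho$ and $\xi_b(w)=\rho$.

Let $y=\eta w$ and $a'=(1-\eta)a$. As $\eta\to0^+$,
$$
\begin{aligned}
\|y+a'\|&=\rho(1-2\eta)+o(\eta), &\qquad \|y-b\|&=\rho(1-\eta)+o(\eta),\\
\|y-a'\|&=\rho+o(\eta), & \|y+b\|&=\rho(1+\eta)+o(\eta).
\end{aligned}
$$
Take $(c_0,c_1,c_2,c_3)=(-b,-a',b,a')$ with $\eta$ small. By (7), the voter $x$ ranks $c_0\succ c_1\succ c_2\succ c_3$. By the expansions above, $y$ ranks $c_1\succ c_2\succ c_3\succ c_0$. By central symmetry, $-x$ and $-y$ have the other two cyclic rankings. Thus $X$ contains $Z_4$. ∎

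This election does not directly give a bound for peer selection, because the voters $\pm y$ are central and could be strong candidates. Under the $\ell_p$ norms, a quarter-turn symmetry lets us place all four voters far from the candidates.

**Proposition 5.2.** *On the plane, $\mathsf{PP}_{\ell_p}\ge3/4$ for every $p\in[1,\infty]$ with $p\ne2$.*

The proof is in Appendix B. It follows that both $\mathsf{PP}_{\ell_p}$ and $\mathsf{RR}_{\ell_p}$ are discontinuous at $p=2$.

## 6 Conclusion

A two-dimensional policy space does not by itself limit Condorcet's paradox. Under a typical norm, every fixed quota below one can be met at each step of a cycle. Allowing the voters to run changes this, since the quota $15/16$ then protects some candidate in every normed plane.

Several problems remain. The supremum of $\mathsf{PP}_X$ over all normed planes lies between $3/4$ and $15/16$, and we have no example above $3/4$. If $3/4$ is the correct value, then Theorem 3.1 with $n=5$ would separate the two problems for every finite $p\ge840$. It would also be interesting to determine the rate at which $\mathsf{RR}_{\ell_p}$ approaches one. For large even $p$, the gap is at least of order $1/p$ and at most of order $\log\log p/\log p$. Finally, the proof of Theorem 4.1 is planar throughout, and we do not know whether peer selection has a norm-independent guarantee in three dimensions.

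## A Deferred details for Preliminaries

**Proof of Lemma 2.1.** For existence, take a point $u$ at which a line parallel to $e$ supports the unit ball. Any $u$ as in the statement is linearly independent of $e$.

By homogeneity, the convex function $t\mapsto\|su+te\|$ is minimized at $t=0$ for every $s$. It is not constant on any interval, since $e$ is regular. This proves the first part.

For the second part, fix $s$ and let
$$g(t)=\|su+(t+1)e\|-\|su+(t-1)e\|.$$
By the first part, $g$ is negative for $t\le-1$, positive for $t\ge1$, and strictly increasing on $[-1,1]$. Let $\beta(s)$ be its unique zero. The bisector of $e$ and $-e$ is symmetric about the origin, so $\beta$ is odd. ∎

**Proof of Lemma 2.2.** Assume that $r=0$, and write $\rho=\|c\|=\|b\|$. Let $x=sc-tb$ with $s,t\ge0$. The triangle inequality gives $\|x-b\|\ge|1+t-s|\,\rho$. If $s\le1+t$, write
$$x-c=\frac t{1+t}(x-b)-\frac{1}{1+t}(1+t-s)\,c.$$
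If $s>1+t$, write
$$x-c=\frac{s-1}s(x-b)+\frac1s(s-1-t)\,b.$$
In both cases, $x-c$ is a convex combination of two vectors of norm at most $\|x-b\|$. Hence $\|x-c\|\le\|x-b\|$. ∎

## B Deferred details for A Characterization of the Euclidean Plane

**Proof of Proposition 5.2.** The cases $p\in\{1,\infty\}$ are in [1, Prop. 5.9]. We borrow the quarter-turn symmetry and the clustering step from that proof. Assume that $1<p<\infty$ and $p\ne2$.

**The candidates.** Let $J(x,y)=(-y,x)$, $e=(2,1)$, and $f=Je=(-1,2)$. The derivative of $t\mapsto\|f+te\|_p^p$ at zero is $p(2^{p-1}-2)\ne0$, so this function is minimized at some $\lambda\ne0$. Replacing $(e,J)$ by $(-e,-J)$ if necessary, we may assume that $\lambda>0$. Apply Lemma 2.1 with $u=f+\lambda e$, and let
$$c_0=f+e,\qquad c_1=f-e,\qquad c_2=-f-e,\qquad c_3=-f+e.$$
Then $c_i=J^ic_0$.

**The voters.** For $v=su+te$, we have
$$v-f=(s-1)u+(t+\lambda)e,\qquad v+f=(s+1)u+(t-\lambda)e.$$
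By Lemma 2.1(2), $v$ prefers $c_0$ to $c_1$ and $c_2$ to $c_3$ exactly when
$$\beta(s-1)-\lambda<t<\beta(s+1)+\lambda.\tag{8}$$
Since $\beta$ is bounded, there are arbitrarily large $s$ with $\beta(s-1)-\beta(s+1)<2\lambda$. For each such $s$, choose $t$ satisfying (8). Note that $|t|\le1+\lambda$.

The norm is differentiable at $u$, and its derivative there vanishes on $e$. As $s\to\infty$, the distances from $v$ to $c_0$ and $c_1$ are therefore $(s-1)\|u\|_p+o(1)$. The distances to $c_2$ and $c_3$ are $(s+1)\|u\|_p+o(1)$. For large $s$, the voter $v$ thus ranks $c_0\succ c_1\succ c_2\succ c_3$. Since $J$ is an isometry, the voters $v_j=J^jv$ induce $Z_4$.

Next, let $w=v-Jv$. Then $v=\frac12(w+Jw)$, so strict convexity gives $\|v\|_p<\|w\|_p$. This holds for every $v\ne0$. By compactness and homogeneity, there is a constant $\kappa>1$, independent of $s$, such that $\|v_i-v_j\|_p\ge\kappa\|v\|_p$ for all $i\ne j$. On the other hand, $\|v_j-c_0\|_p\le\|v\|_p+\|c_0\|_p$. For large $s$, each $v_j$ therefore prefers $c_0$ to every $v_i$ with $i\ne j$.

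**The peer-selection instance.** Replace each $v_j$ by a cluster of $q$ sufficiently close points. Let $V$ consist of the four clusters and the four points $c_i$.

If the defender is $c_i$, then $c_{i-1}$ captures three clusters. If the defender belongs to a cluster, then $c_0$ captures the other three. Hence $\operatorname{val}(V,V)\ge3q/(4q+4)$, and letting $q\to\infty$ completes the proof. ∎
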